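# Online Convex Optimization with Both a Separation and a Linear Optimization Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the optimal regret in Online Convex Optimization (OCO) for projection-free algorithms that may call both a separation oracle and a linear optimization oracle for the feasible set. With polylogarithmically many calls per round, the minimax regret over $T$ rounds, in dimension $d$ and with asphericity $\kappa$, is

$$\widetilde\Theta\Big(\sqrt T+\min\{M^{3/4},\ \kappa\sqrt M\}\Big),\qquad M=\min\{T,d\}.$$

The main contribution is the lower bound, which holds for randomized algorithms against a fixed set, fixed exact oracles and oblivious losses. It rules out dimension-free $O(\sqrt T)$ regret for any combination of the two oracles, answering a question of Mhammedi (2024). Recent lower bounds covered linear optimization alone. In high dimension, the two oracles together are no better than the better of the two. In moderate dimension they are polynomially better: for $\kappa=d=T^{2/3}$, the optimal exponent of $T$ is $3/4$ with linear optimization, $2/3$ with separation, and $1/2$ with both.

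## 1 Introduction

First-order methods are popular because their iterations are cheap. On a complicated feasible set, however, the Euclidean projection can cost much more than the rest of the iteration. Projection-free methods replace it by a weaker operation. Frank–Wolfe methods use *linear optimization* over the set. A more recent family uses *separation*: given a point, either confirm that it is feasible or return a hyperplane that cuts it off.

The cost of this replacement is usually measured in OCO. A learner picks points $w_1,\dots,w_T$ in a convex set $\mathcal K\subset\mathbb R^d$ and competes with the best fixed point on a sequence of convex losses. With projections, the optimal regret is $\Theta(\sqrt T)$ (Zinkevich, 2003; Abernethy et al., 2008). With one linear optimization per round, the regret is $O(T^{3/4})$ (Hazan and Kale, 2012). With $\widetilde O(1)$ separation calls per round, it is $O(\kappa\sqrt T)$, where the asphericity $\kappa$ is the ratio of the outer and inner radii of $\mathcal K$ (Mhammedi, 2022; Garber and Kretzu, 2022).

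Mhammedi (2024) obtained regret $\widetilde O(\sqrt{dT}+\kappa d)$ with a separation oracle. That paper asks whether some projection-free algorithm, based on either oracle, attains dimension-free $O(\sqrt T)$ regret with $\widetilde O(1)$ calls per round. For algorithms confined to linear optimization, the answer is now known to be no (Aggarwal, 2026; Sinha, 2026; Weibel et al., 2026).

But an algorithm need not choose between the oracles. On the flow polytope of an acyclic graph, for example, both run in linear time. Moreover, each oracle defeats the usual argument against the other. A separation oracle certifies points outside the convex hull of the known vertices, and a single linear optimization call minimizes a fixed linear loss. To our knowledge, no lower bound above $\sqrt T$ was known when both are available.

**Contributions.** We show that every algorithm making $q$ calls per round to the two oracles has worst-case regret

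$$\Omega\left(\sqrt T+\frac{\min\{M^{3/4},\kappa\sqrt M\}}{q\log^2(2M)}\right),\qquad M=\min\{qT,d\}.$$

This holds for all $T,d,\kappa,q$ (Theorem 4.1). In particular, the hard set needs dimension only nearly linear in the number of calls. In larger dimension, a second construction removes the logarithms and uses linear losses (Theorem 4.2).

For polylogarithmic $q$, we match the lower bound by adding a cutting-plane layer to existing algorithms (Corollary 5.1). Thus, for $T\ge d$, the bound $\sqrt{dT}+\kappa d$ can be improved to $\sqrt T+\min\{d^{3/4},\kappa\sqrt d\}$ using both oracles, and no further, up to logarithms. Our results concern oracle calls only; the matching algorithm is not meant to be practical.

*Table 1: Regret with $\widetilde O(1)$ calls per round. Here $M=\min\{T,d\}$.*

| Papers | Oracles | Regret |
|---|---|---|
| Hazan and Kale (2012) | Linear optimization | $O(T^{3/4})$ |
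| Aggarwal; Sinha; Weibel et al. (2026) | Linear optimization | $\Omega(T^{3/4})$ for large $d$ |
| Mhammedi (2022); Garber and Kretzu (2022) | Separation | $O(\kappa\sqrt T)$ |
| Mhammedi (2024) | Separation | $\widetilde O(\sqrt{dT}+\kappa d)$ |
| **This paper** | **Both** | $\widetilde\Theta(\sqrt T+\min\{M^{3/4},\kappa\sqrt M\})$ |

**Related works.** The closest results are the three lower bounds for linear optimization. Sinha (2026) treats deterministic learners, and Aggarwal (2026) randomized ones. Both use the fact that the learner must play in the convex hull of known feasible points, which fails once it can test membership. Our losses share the phase structure and the common minimizer of Aggarwal's. The inaccuracy of combinations of few vertices goes back to Jaggi (2013) and Lan (2013).

Weibel et al. (2026) hide a slowly shrinking chain of vertices in a random frame, following Woodworth and Srebro (2016). Theorem 4.2 uses such a chain too. It adds a dual chain of facets, and a set whose two oracles both respect the order of the chains.

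Hiding a random matrix in the constraints is familiar from Marsden et al. (2022), and conditioning on adaptive matrix–vector products from Simchowitz et al. (2018). Our determinant argument is the potential of Online Newton Step (Hazan et al., 2007), used here for a lower bound. The algorithm combines exponential weights with a Gaussian prior (see van der Hoeven et al., 2018) and the center-of-gravity method (Levin, 1965; Newman, 1965).

**Outline.** Section 2 gives the model and some standard tools. Section 3 constructs the hard set, and Section 4 derives the lower bounds. Section 5 presents the matching algorithm, and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Setup and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathbb B(\rho)$ for the centered ball of radius $\rho$. The polar of a set $X$ is $X^\circ=\{y:\langle y,x\rangle\le1\ \forall x\in X\}$.

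**Definition 2.1 (Oracles).** A *separation oracle* for $\mathcal K$ maps $w$ to "feasible" if $w\in\mathcal K$. Otherwise it maps $w$ to a unit vector $v$ with $\langle v,w\rangle>\langle v,u\rangle$ for all $u\in\mathcal K$. A *linear optimization oracle* maps $g$ to a maximizer of $\langle g,\cdot\rangle$ over $\mathcal K$.

**Assumption 2.1.** The set $\mathcal K$ is closed and convex, with $\mathbb B(r)\subseteq\mathcal K\subseteq\mathbb B(R)$. The losses $f_1,\dots,f_T$ are convex and $G$-Lipschitz. We put $\kappa=R/r$.

An *instance* consists of a set, its two oracles and the losses, all fixed before the game. The learner knows $T,d,r,R,G$. In round $t$ it makes adaptive oracle calls, plays $w_t$, and then receives feedback on $f_t$. Its regret is

$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(w_t)-\min_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$

The learner may be randomized and has unlimited time and memory. It must play in $\mathcal K$ almost surely on every instance. Without loss of generality, it respects its budget of calls and produces plays whatever answers it receives.

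Let $\mathfrak R(T,d,\kappa,q)$ be the minimax value of $\mathbb E[\mathrm{Reg}_T]/(GR)$ over learners making at most $q\ge1$ calls per round, counting both oracles. Our lower bounds hold even if the learner sees the whole function $f_t$. Our upper bounds use one subgradient per round and also hold for adaptive losses. The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides factors polylogarithmic in $T,d,\kappa$.

### 2.2 Gaussian Matrices

Let $Z$ be a matrix with independent $\mathcal N(0,1/D)$ entries. We use four standard facts.

- **(G1)** If $Z$ is $a\times b$ with $a\ge b$, then each of the events $\sigma_{\max}(Z)>(\sqrt a+\sqrt b)/\sqrt D+\frac12$ and $\sigma_{\min}(Z)<(\sqrt a-\sqrt b)/\sqrt D-\frac12$ has probability at most $e^{-D/8}$. Also, $\sigma_{\min}(Z)\ge(\sqrt a-\sqrt b-2)/\sqrt D$ with probability at least $\frac12$ (Davidson and Szarek, 2001, Theorem II.13).
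- **(G2)** If $Z$ lies in a set with probability at least $\frac12$, then its Frobenius distance from that set is at least $t$ with probability at most $e^{-Dt^2/2}$. This is Gaussian isoperimetry.
- **(G3)** If $g\sim\mathcal N(\mu,I_k)$, then $\Pr(\|g\|^2\le\beta k)\le(e\beta)^{k/2}$. This follows by multiplying the maximal density by the volume of the ball.
- **(G4)** Suppose that we observe finitely many adaptively chosen products $Zx$ and $Z^\top y$. Let $L$ and $L'$ be the spans of the chosen $x$'s and $y$'s, and let $\Pi$ denote orthogonal projection. Given the observations, $\Pi_{L'^\perp}Z\Pi_{L^\perp}$ is distributed as $\Pi_{L'^\perp}Z'\Pi_{L^\perp}$ for an independent copy $Z'$. Indeed, each observation reveals an orthogonal projection of the Gaussian vector $Z$ that is determined by the past.

## 3 A Set That Is Hard for Both Oracles

A polytope with few vertices reveals little through linear optimization. A polytope with few facets reveals little through separation. Their product is easy, since the learner can use the informative oracle on each factor. We prevent this by coupling the factors with a hidden linear map.

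### 3.1 The Two Factors

Let $\theta=10^{-5}$. Let $n\ge4$ be a perfect square, put $\ell=\log n$, and let $p$ be an integer with $\theta^{-2}\ell\le p\le n$. Define

$$D=np,\qquad N=\lfloor\theta^2D/\ell^2\rfloor,\qquad m=\lfloor\theta n/\ell\rfloor,\qquad\varepsilon=\theta/\sqrt n.\tag{1}$$

There will be $n$ phases and at most $N$ calls, and the asphericity will be $O(\sqrt p)$. These choices imply

$$n\ge10^{10},\quad m\ge10^5,\quad1/\varepsilon\le n,\quad n\ell\le\theta^2D,\quad Nn\ell\le2\theta mD.\tag{2}$$

Both factors are built from one dictionary. Let $U$ be the set of vectors $u\in(\frac1{4n}\mathbb Z)^D$ that have at most $n$ nonzero entries and satisfy $\|u\|\le1$ and $\|u\|_\infty\le1/\sqrt p$.

**Lemma 3.1 (Dictionary).** We have $|U|\le e^{4n\ell}$, and $\max_{u\in U}\langle u,y\rangle\ge\|y\|/(4\sqrt p)$ for all $y\in\mathbb R^D$.

The factor with few facets is the truncated cone

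$$\mathcal C=\{(h,c)\in[-1,1]\times\mathbb R^D:\ h+\sqrt p\,\langle u,c\rangle\le1\ \ \forall u\in U\}.$$

The other factor lies in $\mathbb R^{2D}$, whose points we write as $x=(s,z)$, with *signal* $s$ and *noise* $z$. For a finite set $F\subset\mathbb R^{2D}$, let $S_F$ and $Z_F$ be the matrices whose columns are its signal and noise parts. For a subspace $L$, let $z(L)$ be the space of its noise parts. Fix an $\varepsilon$-net $\mathcal X$ of $\mathbb B(3)\subset\mathbb R^{2D}$ with $|\mathcal X|\le(9/\varepsilon)^{2D}\le e^{4D\ell}$.

**Lemma 3.2 (Noisy vertices).** There is a set $V\subset U\times\mathbb B(2)$ with $|V|\le e^{5n\ell}$ and the following properties.

(a) The polytope $P=\operatorname{conv}V$ contains $\operatorname{conv}(U)\times\mathbb B(1/\sqrt p)$.

(b) For every $F\subseteq V$ with $|F|\le N$, at most $m$ singular values of $Z_F$ are smaller than $1/4$.

(c) Let $F_1,\dots,F_n\subseteq V$ be disjoint, with total size at most $N$. Let $y_1,\dots,y_n\in\mathcal X\cup\{0\}$, with at most $m$ of them nonzero. Put $L_j=\operatorname{span}\bigcup_{i<j}(F_i\cup\{y_i\})$. Then, for all but at most $n/20$ indices $j$,

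$$\tfrac14\|\alpha\|\le\operatorname{dist}\big(Z_{F_j}\alpha,\,z(L_j)\big)\le\|Z_{F_j}\alpha\|\le2\|\alpha\|\qquad\text{for all }\alpha.\tag{3}$$

We fix such a set $V$. The learner may know both $P$ and $\mathcal C$.

### 3.2 The Set and Its Oracles

For $A\in\mathbb R^{D\times2D}$, define

$$\mathcal K_A=\{(h,x,b):\ x\in P,\ (h,\,b-Ax)\in\mathcal C\}\subset\mathbb R^{3D+1}.$$

By Lemma 3.1, every point of $\mathcal K_A$ satisfies

$$\|b-Ax\|\le4(1-h).\tag{4}$$

Suppose that $\|A\|\le3$. Then $\|x\|\le\sqrt5$ and $\|b\|\le3\sqrt5+8$ on $\mathcal K_A$. Conversely, consider a point of norm at most $1/(5\sqrt p)$. It has $x\in P$ by Lemmas 3.1 and 3.2(a), and $h+\sqrt p\|b-Ax\|\le\frac15+\frac45$. Hence

$$\mathbb B\big(1/(5\sqrt p)\big)\subseteq\mathcal K_A\subseteq\mathbb B(\sqrt{223}).\tag{5}$$

We now define the oracles, and attach a *label* to each answer. Ties are broken by fixed rules.

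- **Linear optimization.** Given $(g_h,g_x,g_b)$, choose $v\in V$ maximizing $\langle g_x+A^\top g_b,v\rangle$. Choose $(h,c)\in\mathcal C$ maximizing $g_hh+\langle g_b,c\rangle$, as a function of the query alone. Return $(h,v,Av+c)$. The label is $v$.
- **Separation.** Given $(h,x,b)$ with $(h,x)\notin[-1,1]\times P$, separate from that known set; the label is $\bot$. Otherwise, if some $u\in U$ has $h+\sqrt p\langle u,b-Ax\rangle>1$, return the normalization of $(1,-\sqrt pA^\top u,\sqrt p\,u)$; the label is $u$. Otherwise return "feasible", with label $\bot$.

Both oracles are exact. Each answer is determined by the query, the label, and the product $Av$ or $A^\top u$ named by the label. There are at most $e^{6n\ell}$ labels.

## 4 Regret Lower Bounds

Draw $A$ with independent $\mathcal N(0,1/D)$ entries. Index the signal coordinates by $(j,\sigma)\in[n]\times[p]$. Let $s_{\le j}$ be $s$ with all coordinates of first index above $j$ set to zero, and put $s_{<j}=s_{\le j-1}$. Draw independent uniform $\sigma_j\in[p]$ and $\zeta_j\in\{\pm1\}$, and set

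$$s^\star=\frac1{\sqrt n}\sum_{j=1}^n\zeta_j\,e_{j,\sigma_j}.$$

Since $n$ is a square and $p\le n$, we have $s^\star\in U$. Phase $j$ consists of $\lfloor T/n\rfloor$ rounds with the loss

$$\phi_j\big(h,(s,z),b\big)=1-h+\big\|(s_{\le j}-s^\star_{\le j},\ z)\big\|.$$

Any remaining rounds have zero loss. Each $\phi_j$ is convex, $\sqrt2$-Lipschitz and nonnegative on $\mathcal K_A$. All of them vanish at $(1,x^\star,Ax^\star)\in\mathcal K_A$, where $x^\star=(s^\star,0)$.

### 4.1 Overview of the Argument

1. A small loss forces $h\approx1$. By (4), the learner must then output $b\approx Ax$.
2. The learner knows $Ax$ when $x$ lies in the span of the vertices it has received. Predicting $Ax$ far from this span costs $\Omega(D)$ bits. The labels can pay for fewer than $m$ such guesses.
3. The vertices received during a phase carry noise that older vectors usually cannot cancel. So $p$ of them can move a signal coordinate by only $O(\varepsilon)$ while the loss stays below $\varepsilon$.
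4. In the span available before phase $j$, the coordinates already penalized nearly determine a typical new coordinate. The learner therefore cannot be ready for both signs $\zeta_j$.

### 4.2 Guarantees of the Construction

Fix a learner making at most $N$ calls in total. Assign each call to the phase of the next play. Let $(h_j,x_j,b_j)$ be the average play in phase $j$, and let $\tilde x_j\in\mathcal X$ be a net point nearest to $x_j$. Phase $j$ is *good* if this average lies in $\mathcal K_A$ and has loss at most $\varepsilon$.

Let $F_j$ be the set of elements of $V$ that first occur as labels in phase $j$. Start with $L_1=\{0\}$, and put $L_j^+=L_j+\operatorname{span}F_j$. Phase $j$ is a *guess* if it is good, fewer than $m$ earlier phases are guesses, and

$$\operatorname{dist}(\tilde x_j,L_j^+)>125\varepsilon.\tag{6}$$

Set $y_j=\tilde x_j$ if phase $j$ is a guess, and $y_j=0$ otherwise. Then let $L_{j+1}=L_j^++\operatorname{span}\{y_j\}$. These sequences always satisfy the hypotheses of Lemma 3.2(c).

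**Lemma 4.1 (Few guesses).** The probability that $\|A\|\le3$ and there are $m$ guesses is at most $e^{-D}$.

To measure how far a new coordinate can vary in the old span, define

$$Q_j(s,z)=\|z\|^2+\frac{\|s_{<j}\|^2}p+\varepsilon^2\|s\|^2,\qquad\tau_{j,\sigma}=\max\{s_{j,\sigma}^2:\ (s,z)\in L_j,\ Q_j(s,z)\le1\}.$$

**Lemma 4.2 (Stability).** In every run, $\sum_\sigma\tau_{j,\sigma}\le p$ for all but at most $n/20$ phases $j$.

Call phase $j$ *regular* if $|F_j|\le p$, inequality (3) holds, and $\tau_{j,\sigma_j}\le20$.

**Lemma 4.3 (One phase).** For each $j$, the probability that phase $j$ is good and regular while (6) fails is at most $1/2$.

The three lemmas combine to give the following bound, in which the calls may be scheduled arbitrarily.

**Proposition 4.1.** Take parameters as in (1), with $T\ge n$ and $d\ge3D+1$. Let $r=1/(5\sqrt p)$, $R=15$ and $G=\sqrt2$. For every learner making at most $N$ calls in total, some instance has $\mathbb E[\mathrm{Reg}_T]\ge\theta T/(8\sqrt n)$.

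Tuning $n$ and $p$ yields our main result. The proofs are in Appendix C.

**Theorem 4.1 (Main lower bound).** There is an absolute constant $c>0$ such that, for all $T,d,\kappa,q\ge1$ and $M=\min\{qT,d\}$,

$$\mathfrak R(T,d,\kappa,q)\ge c\left(\sqrt T+\frac{\min\{M^{3/4},\ \kappa\sqrt M\}}{q\log^2(2M)}\right).$$

### 4.3 Linear Losses

The losses above are nonsmooth. In larger dimension, linear losses suffice and the logarithms disappear. The proof, in Appendix D, uses a different set.

**Theorem 4.2.** There are absolute constants $c,C>0$ with the following property. If $d\ge C(qT)^3\log(2qT)$, then for every learner making at most $q$ calls per round, some instance with linear losses has

$$\mathbb E[\mathrm{Reg}_T]\ge c\,GR\Big(\sqrt T+\min\big\{T^{3/4}q^{-1/4},\ \kappa\sqrt{T/q}\big\}\Big).$$

## 5 A Matching Algorithm

### 5.1 Algorithm Description and Regret Guarantee

Scale so that $G=R=1$. Algorithm 1 plays the centroid of a weight function whenever that point is feasible. Otherwise it cuts the weight function and hands the round to a subroutine $\mathcal B$.

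We require $\mathcal B$ to play in $\mathcal K$, and to have regret at most $\rho(t)=at^\beta$ after any $t\le T$ linear losses of norm at most one, where $a>0$ and $0<\beta\le1$. With the doubling trick, three choices qualify.

- Online Frank–Wolfe has $\rho(t)=O(t^{3/4})$, with one linear optimization per round (Hazan and Kale, 2012).
- Gradient descent with gauge projections has $\rho(t)=O(\kappa\sqrt t)$, with $O(\log(2\kappa T))$ separation calls per round (Mhammedi, 2024, Remark 4.1).
- Playing the origin has $\rho(t)=t$, with no calls.

> **Algorithm 1: Centroid cuts with a subroutine.**
>
> Set $\Lambda=d\log(e\kappa T)$, $\eta=\Lambda/(\sqrt T+3\rho(\Lambda))$ and $\psi_1(u)=e^{-\Lambda\|u\|^2}\mathbb 1\{\|u\|\le1\}$. In round $t$:
>
> 1. Call the separation oracle at the centroid $\mu_t$ of $\psi_t$.
> 2. If $\mu_t$ is feasible, play it and observe $g_t\in\partial f_t(\mu_t)$. Set $\psi_{t+1}(u)=\psi_t(u)e^{\eta\langle g_t,\mu_t-u\rangle}$.
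> 3. Otherwise, let $v$ be the answer and set $\psi_{t+1}(u)=\psi_t(u)\mathbb 1\{\langle v,u-\mu_t\rangle\le0\}$. Play the next point of $\mathcal B$, and send $\mathcal B$ the observed subgradient.

**Theorem 5.1.** Algorithm 1 has $\mathrm{Reg}_T\le GR\big(5\sqrt T+7\rho(\Lambda)\big)$.

The proof is in Appendix E. For $T\le d$, run the better of the first two subroutines alone. For $T>d$, run it inside Algorithm 1. Together with Theorem 4.1, this gives the minimax rate.

**Corollary 5.1 (Minimax regret).** Let $C$ be a large absolute constant, and suppose that $C\log(2\kappa T)\le q\le\operatorname{polylog}(\kappa T)$. Then, with $M=\min\{T,d\}$,

$$\mathfrak R(T,d,\kappa,q)=\widetilde\Theta\big(\sqrt T+\min\{M^{3/4},\kappa\sqrt M\}\big).$$

### 5.2 When Two Oracles Beat Either One

For $d\ge T$, Corollary 5.1 says that the better single-oracle algorithm is already optimal up to logarithms. This changes for smaller $d$.

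**Corollary 5.2.** Let $\kappa=d=\lceil T^{2/3}\rceil$ and $2\le q\le\operatorname{polylog}T$. The minimax regret is $\widetilde\Theta(T^{3/4})$ with linear optimization alone, $\widetilde\Theta(T^{2/3})$ with separation alone, and $\widetilde\Theta(T^{1/2})$ with both.

The first of these rates is due to Hazan and Kale (2012) and Aggarwal (2026). See Appendix E for the proof.

## 6 Conclusion and Future Work

Access to both standard oracles does not give dimension-free $O(\sqrt T)$ regret with few calls per round. For $T\ge d$, the price of avoiding projections is an additive term $\min\{d^{3/4},\kappa\sqrt d\}$, up to logarithms.

Two questions remain. The first is whether this rate can be attained with the $\widetilde O(d^2)$ arithmetic per round of Mhammedi (2024). The second is the optimal rate for oblivious linear or smooth losses in dimensions below the range of Theorem 4.2.

## A Organization of the Appendix

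Appendix B constructs the two factors. Appendix C proves the main lower bound. Appendix D treats linear losses and is independent of the previous two. Appendix E proves the results of Section 5.

## B Construction of the Factors

### B.1 The Dictionary (Proof of Lemma 3.1)

Since $D\le n^2$, we have $|U|\le D^n(8n+1)^n\le e^{4n\ell}$.

Let $y$ be a unit vector, and let $y'$ keep its $n$ entries of largest magnitude. If $\|y'\|^2\ge\frac12$, put $u'=y'/\sqrt p$. Otherwise some discarded entry has magnitude at least $1/\sqrt{2D}$, and hence so does every kept entry. In that case put $u'=\operatorname{sign}(y')/\sqrt n$.

In both cases $u'$ has at most $n$ nonzero entries, and

$$\|u'\|\le1,\qquad\|u'\|_\infty\le1/\sqrt p,\qquad\langle u',y\rangle\ge1/(2\sqrt p).$$

Rounding its entries toward zero gives $u\in U$ with $\|u-u'\|\le1/(4\sqrt n)\le1/(4\sqrt p)$. ∎

### B.2 The Noisy Vertices (Proof of Lemma 3.2)

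Let $V=\{(u,\xi_{u,i}):u\in U,\ 1\le i\le\lceil e^{4n}\rceil\}$, where the $\xi_{u,i}\sim\mathcal N(0,I_D/D)$ are independent. Then $|V|\le e^{5n\ell}$. In the union bounds below, subsets of $V$ are specified by their indices. Each of the four failure probabilities is smaller than $1/10$, so a suitable realization exists.

**Norms.** By (G1) and (2), some $\xi_{u,i}$ has norm above $2$ with probability at most $e^{5\theta^2D-D/8}$.

**Property (a).** For a unit vector $y$,

$$\Pr\big(\langle y,\xi_{u,i}\rangle\ge2/\sqrt p\big)=\Pr\big(\mathcal N(0,1)\ge2\sqrt n\big)\ge e^{-3n}.$$

For fixed $(u,y)$, the probability that no $i$ achieves this is therefore at most $\exp(-e^n)$. Take a union bound over $u\in U$ and a $1/(2\sqrt p)$-net of the sphere, which has at most $(6\sqrt p)^D$ points. Together with the norm bound, this gives $\max_i\langle y,\xi_{u,i}\rangle\ge1/\sqrt p$ for all $u$ and all unit $y$. Hence $\{u\}\times\mathbb B(1/\sqrt p)\subseteq P$ for every $u\in U$.

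**Property (b).** Fix $F$. Since $|F|\le\theta^2D$, (G1) gives $\sigma_{\min}(Z_F)\ge\frac12$ with probability at least $\frac12$.

Suppose that a matrix has $m$ singular values below $\frac14$. Its Frobenius distance from any matrix with $\sigma_{\min}\ge\frac12$ is at least $\sqrt m/4$, as one sees by applying the difference to the corresponding right singular vectors. By (G2), this has probability at most $e^{-mD/32}$. There are at most $e^{6Nn\ell}\le e^{12\theta mD}$ sets $F$.

**Property (c).** Fix the sequences $(F_j)$ and $(y_j)$, and condition on the columns in $F_1,\dots,F_{j-1}$. Then $z(L_j)$ is a fixed space of dimension at most $N+m\le D/10$. The matrix $Z_{F_j}$ is an independent Gaussian matrix with at most $D/100$ columns.

Apply (G1) to $Z_{F_j}$ and to its projection onto $z(L_j)^\perp$. This shows that (3) fails with conditional probability at most $2e^{-D/8}\le e^{-D/10}$. So it fails for more than $n/20$ indices with probability at most $2^ne^{-nD/200}$. The number of sequences is at most

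$$(n|V|+1)^N(n|\mathcal X|+1)^m\le e^{6Nn\ell+5mD\ell}\le e^{6\theta nD}.$$

A union bound finishes the proof. ∎

## C Lower Bound Analysis: Proof of Theorem 4.1

### C.1 Number of Guesses (Proof of Lemma 4.1)

Condition on $s^\star$ and on the learner's random seed. Fix a string $\omega$ of $N$ labels and a set $I\subseteq[n]$ of size $m$. We define a *scripted run* as follows.

The $i$-th call is answered by the formulas of Section 3.2 with the label $\omega_i$, whether or not that label is correct. A label of the wrong type produces a fixed arbitrary answer and is otherwise ignored. We set $y_j=\tilde x_j$ for $j\in I$, and $y_j=0$ otherwise. At the end of each phase $j\in I$, we also compute $A\tilde x_j$.

The scripted run reads $A$ only through adaptively chosen products. Consider the end of a phase $j\in I$, just before $A\tilde x_j$ is computed. The vectors multiplied by $A$ so far span $L_j^+$. Those multiplied by $A^\top$ span a space $L'$ of dimension at most $N\le D/2$. The vectors $\tilde x_j$ and $b_j$ are already determined.

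By (G4), the vector $\Pi_{L'^\perp}(A\tilde x_j-b_j)$ is conditionally Gaussian on a space of dimension $k\ge D/2$, with covariance $\operatorname{dist}(\tilde x_j,L_j^+)^2I_k/D$. Let $E_j$ be the event that (6) holds and $\|A\tilde x_j-b_j\|\le7\varepsilon$. Since $(7/125)^2D\le e^{-5}k$, (G3) bounds its conditional probability by $e^{-2k}\le e^{-D}$.

The event $E_j$ is determined once $A\tilde x_j$ has been computed. So all the events $E_j$, $j\in I$, hold with probability at most $e^{-mD}$.

Now suppose that $\|A\|\le3$ and that the true run has $m$ guesses. It coincides with the scripted run given by its own labels, padded to length $N$, and its own set of guesses. For each guess, (4) gives $\|Ax_j-b_j\|\le4\varepsilon$. Also $\|\tilde x_j-x_j\|\le\varepsilon$, because $x_j\in P\subseteq\mathbb B(3)$. Hence $E_j$ holds. A union bound over $(\omega,I)$, together with (2), bounds the probability by

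$$2^ne^{6Nn\ell-mD}\le2^ne^{(12\theta-1)mD}\le e^{-D}.\qquad∎$$

### C.2 Stability of the Old Span (Proof of Lemma 4.2)

Restrict $Q_1,\dots,Q_{n+1}$ to $L=L_{n+1}$, and regard them as positive definite matrices. Let $a_{j,\sigma}\in L$ represent the functional $x\mapsto s_{j,\sigma}$. Then

$$Q_{j+1}=Q_j+\frac1p\sum_\sigma a_{j,\sigma}a_{j,\sigma}^\top.$$

Since $L_j\subseteq L$, we have $a_{j,\sigma}^\top Q_j^{-1}a_{j,\sigma}\ge\tau_{j,\sigma}$. Using $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$, we get

$$\frac{\det Q_{j+1}}{\det Q_j}\ge1+\frac1p\sum_\sigma\tau_{j,\sigma}.$$

Thus the determinant never decreases, and each exceptional phase at least doubles it.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the form $\|s\|^2$ relative to $Q_1$ on $L$. Then $\det Q_{n+1}/\det Q_1=\prod_i(1+\lambda_i/p)$, and each $\lambda_i\le\varepsilon^{-2}\le n^2$.

Let $F=\bigcup_jF_j$. Let $E$ be the span of the right singular vectors of $Z_F$ with singular value at least $\frac14$, and put

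$$\bar L=\{(S_F\alpha,Z_F\alpha):\alpha\in E\}\subseteq L.$$

We have $\dim L\le|F|+m$, and $\dim\bar L\ge|F|-m$ by Lemma 3.2(b). So $\bar L$ has codimension at most $2m$ in $L$.

On $\bar L$ we have $Q_1\ge\|\alpha\|^2/16$. The trace of $\|s\|^2$ relative to $Q_1$ on $\bar L$ is therefore at most $16\|S_F\|_{\rm Frob}^2\le16N$. Cauchy interlacing gives $\sum_{i>2m}\lambda_i\le16N$. Consequently,

$$\log\frac{\det Q_{n+1}}{\det Q_1}\le2m\log(1+n^2)+\frac{16N}p\le6\theta n+16\theta^2n\le\frac n{20}\log2.\qquad∎$$

### C.3 A Single Phase (Proof of Lemma 4.3)

Define

$$\Omega_j=\big\{x\in L_j:\ Q_j\big(x-(s^\star_{<j},0)\big)\le(1400\varepsilon)^2\big\}.$$

Suppose that phase $j$ is good and regular, and that (6) fails. Then

$$x_j=(s',z')+(S_{F_j}\alpha,Z_{F_j}\alpha)+\Delta,\qquad(s',z')\in L_j,\quad\|\Delta\|\le126\varepsilon.$$

The noise part of $x_j$ has norm at most $\varepsilon$, so $\|z'+Z_{F_j}\alpha\|\le127\varepsilon$. By (3),

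$$\|\alpha\|\le508\varepsilon,\qquad\|z'\|\le1143\varepsilon.$$

The matrix $S_{F_j}$ has at most $p$ columns, all in $U$. Hence $\|S_{F_j}\alpha\|\le\sqrt p\,\|\alpha\|$ and $\|S_{F_j}\alpha\|_\infty\le\|\alpha\|$.

The signal part $s$ of $x_j$ satisfies $\|s\|\le1$ and $\|s_{\le j}-s^\star_{\le j}\|\le\varepsilon$. It follows that

$$\|s'_{<j}-s^\star_{<j}\|\le635\sqrt p\,\varepsilon,\qquad\|s'-s^\star_{<j}\|\le2+635\sqrt p\,\varepsilon\le3,\qquad\Big|s'_{j,\sigma_j}-\frac{\zeta_j}{\sqrt n}\Big|\le635\varepsilon.$$

Since $1143^2+635^2+3^2\le1400^2$, we conclude that

$$\tau_{j,\sigma_j}\le20,\quad\text{and some }(s',z')\in\Omega_j\text{ has }\ \zeta_js'_{j,\sigma_j}\ge\frac1{2\sqrt n}.\tag{7}$$

Condition on $A$, the seed, $(\sigma_i,\zeta_i)_{i<j}$ and $\sigma_j$. These determine $L_j$, $\Omega_j$ and $\tau_{j,\sigma_j}$, and they leave $\zeta_j$ uniform.

The difference of two points of $\Omega_j$ lies in $L_j$ and has $Q_j\le(2800\varepsilon)^2$. If $\tau_{j,\sigma_j}\le20$, its coordinate $(j,\sigma_j)$ has magnitude at most $2800\sqrt{20}\,\varepsilon<1/\sqrt n$. So (7) holds for at most one of the two values of $\zeta_j$. ∎

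### C.4 Regret Before Tuning (Proof of Proposition 4.1)

First let $d=3D+1$. Let $\mathcal E$ be the event that $\|A\|\le3$ and there are fewer than $m$ guesses. By (G1) and Lemma 4.1, $\Pr(\mathcal E^c)\le e^{-D/8}+e^{-D}$. On $\mathcal E$, every good phase is a guess, is irregular, or satisfies the event of Lemma 4.3.

We bound the expected number of irregular phases. At most $N/p$ phases have $|F_j|>p$, and at most $n/20$ violate (3). The index $\sigma_j$ is uniform and independent of $L_j$. So Markov's inequality and Lemma 4.2 give

$$\sum_j\Pr(\tau_{j,\sigma_j}>20)\le\sum_j\Big(\Pr\Big(\sum_\sigma\tau_{j,\sigma}>p\Big)+\frac1{20}\Big)\le\frac n{10}.$$

Let $B$ be the number of phases that are not good. Then

$$\mathbb E\big[B\,\mathbb 1\{\|A\|\le3\}\big]\ge n-n\Pr(\mathcal E^c)-m-\frac Np-\frac{3n}{20}-\frac n2\ge\frac n4.$$

When $\|A\|\le3$, the instance is valid by (5), so the plays are almost surely feasible. The losses are then nonnegative and the comparator has loss zero. By convexity, $\mathrm{Reg}_T\ge\lfloor T/n\rfloor\varepsilon B$. Averaging gives a fixed valid pair $(A,s^\star)$ with $\mathbb E[\mathrm{Reg}_T]\ge\varepsilon T/8$.

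For $d>3D+1$, take the product of $\mathcal K_A$ with a ball of radius $r$ in the remaining coordinates, and let the losses ignore those coordinates. By (5), the product lies between $\mathbb B(r)$ and $\mathbb B(15)$. Each oracle call for the product can be answered with one call for $\mathcal K_A$, so the same bound holds. ∎

### C.5 Tuning (Proof of Theorem 4.1)

The bound $\mathfrak R=\Omega(\sqrt T)$ is classical: take $\mathcal K=\mathbb B(R)$ and losses $\pm G\langle e_1,\cdot\rangle$ with independent signs. Let

$$H=\frac{\sqrt M\,\min\{M^{1/4},\kappa\}}{q\log^2(2M)},\qquad p=\Big\lfloor\min\big\{\sqrt M/4,\ (\kappa/75)^2\big\}\Big\rfloor.$$

It suffices to show that either $H=O(\sqrt T)$ or $\mathfrak R=\Omega(H)$. Note that $\min\{M^{1/4},\kappa\}\le75\sqrt{p+1}$.

If $p<\theta^{-2}\log(2M)$, then $H=O(\sqrt M/q)=O(\sqrt T)$.

Otherwise let $n$ be the largest perfect square not exceeding $M/(4p)$. Then $n\ge M/(16p)\ge p$, so $n$ and $p$ satisfy the requirements of Section 3.1. Also $M/16\le D\le M/4$, and hence $3D+1\le d$. Put

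$$T'=\Big\lfloor\frac{\theta^2D}{q\log^2(2M)}\Big\rfloor.$$

Then $T'\le T$ and $qT'\le N$. Since $\sqrt{Dp}=D/\sqrt n$, we have $H=O\big((T'+1)/\sqrt n\big)$.

If $T'<n$, this gives $H=O(\sqrt{T'+1})=O(\sqrt T)$. If $T'\ge n$, apply Proposition 4.1 to the first $T'$ rounds, and use zero losses afterwards. The instance has asphericity $75\sqrt p\le\kappa$, so $\mathfrak R=\Omega(T'/\sqrt n)=\Omega(H)$. ∎

## D Linear Losses (Proof of Theorem 4.2)

By the classical $\Omega(\sqrt T)$ bound, we may assume $\kappa\ge4$ and prove only the second term. Divide each round into $q$ calls followed by a play, padding with dummy calls. This gives $J=(q+1)T$ *steps*. In this appendix, set

$$k=\big\lfloor\min\{\sqrt J,\kappa^2/16\}\big\rfloor,\quad n=\Big\lceil\frac{J+1}k\Big\rceil\ge k,\quad\delta=\frac1{\sqrt n},\quad\beta=\frac\delta{8(J+1)},\quad\gamma=\frac\beta{16\sqrt k}.$$

**Two chains.** Draw a uniformly random orthonormal family consisting of $e_0$ and of $e_i,b_i,z_i$ for $1\le i\le J+1$. Let $E_i=\operatorname{span}\{e_i,b_i,z_i\}$, and let $\mathcal F_i$ denote the frame vectors of index at most $i$. Split $1,\dots,J+1$ into $n$ consecutive blocks of length at most $k$. Let $\iota(i)$ be the first index of the block containing $i$. Define

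$$\bar v_i=e_0+\delta\sum_{j\le i,\ \iota(j)=j}e_j+\frac\delta{\sqrt k}\sum_{j<i}b_j+z_i,\qquad\bar a_i=e_0+e_{\iota(i)}-\sqrt k\,b_i-\delta\sum_{j=\iota(i)}^iz_j.$$

Then $\|\bar v_i\|\le2$ and $\|\bar a_i\|\le2\sqrt k$. For all $i,j\ge1$,

$$\langle\bar a_i,\bar v_j\rangle=1+\delta\,\mathbb 1\{\iota(i)\le j\}-\delta\,\mathbb 1\{i<j\}-\delta\,\mathbb 1\{\iota(i)\le j\le i\}=1.$$

Put $v_i=\bar v_i/(1+i\beta)$, $a_i=\bar a_i/(1+i\beta)$ and $a_0=e_0$. Thus $\langle a_i,v_j\rangle\le1$ for all $i,j$.

**The set.** Let $r=1/(2\sqrt k)$ and $\Sigma_i=\{x:\|\Pi_{E_i}x\|\le\gamma\|x\|\}$. Starting from $Y_0=\{0\}$, define compact sets

$$\begin{aligned}
\mathcal A_i&=\mathbb B(\tfrac12)\cup\{a_0,\dots,a_i\}\cup(Y_{i-1}\cap\Sigma_i),&X_i&=\mathcal A_i^\circ\cap\Sigma_i,\\
\mathcal V_i&=\mathbb B(r)\cup\{v_1,\dots,v_i\}\cup X_i,&Y_i&=\mathcal V_i^\circ\cap\Sigma_i.
\end{aligned}$$

The sets of index $i$ depend only on $\mathcal F_i$. Let $\mathcal K=\operatorname{conv}\mathcal V_{J+1}$. Then $\mathbb B(r)\subseteq\mathcal K\subseteq\mathbb B(2)$, so the asphericity is $4\sqrt k\le\kappa$. The set $\mathcal K$ contains every $v_i$ and $X_{J+1}$. Its polar contains $\mathbb B(\frac12)$, every $a_i$ and $Y_{J+1}$.

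We claim that, for $1\le i\le J$,

$$X_i\cap\Sigma_{i+1}\subseteq X_{i+1},\qquad Y_i\cap\Sigma_{i+1}\subseteq Y_{i+1}.\tag{8}$$

Let $x\in X_i\cap\Sigma_{i+1}$. Since $x\in\mathcal V_i$, it satisfies every constraint in $Y_i$, so only $a_{i+1}$ needs checking. One of $\bar a_{i+1}-\bar a_i$ and $\bar a_{i+1}-a_0$ lies in $E_i+E_{i+1}$ and has norm at most $4\sqrt k$. The projection of $x$ onto that space has norm at most $4\gamma$. Hence

$$\langle\bar a_{i+1},x\rangle\le1+i\beta+16\sqrt k\,\gamma=1+(i+1)\beta.$$

Next let $y\in Y_i\cap\Sigma_{i+1}$. Since $y\in\mathcal A_{i+1}$, it lies in $X_{i+1}^\circ$, so only $v_{i+1}$ needs checking. The difference $\bar v_{i+1}-\bar v_i$ lies in $E_i+E_{i+1}$ and has norm at most $4$. As $\|y\|\le2\sqrt k$, the same calculation gives $\langle y,\bar v_{i+1}\rangle\le1+(i+1)\beta$. This proves (8).

Call a vector *$i$-generic* if it lies in $\Sigma_j$ for all $j$ with $i\le j\le J+1$. By (8), the $(i+1)$-generic elements of $\mathcal V_i$ lie in $\mathcal K$. Likewise, the $(i+1)$-generic elements of $\mathcal A_i\cup Y_i$ lie in $\mathcal K^\circ$.

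**The oracles.** Define the *level-$i$ answer* to a query as follows, breaking ties lexicographically.

- For a separation query $x$, it is "feasible" if $x\in\mathcal A_i^\circ$. Otherwise it is the normalization of a maximizer of $\langle\cdot,x\rangle$ over $\mathcal A_i$.
- For a linear optimization query $g$, it is a maximizer $v$ of $\langle g,\cdot\rangle$ over $\mathcal V_i$.

Level $i$ is *safe* for a query if the query is $i$-generic and the returned vector, if any, is $(i+1)$-generic.

A safe answer is correct for $\mathcal K$. A point declared feasible is a generic element of $X_i$, so it lies in $\mathcal K$. A returned normal, before normalization, lies in $\mathcal K^\circ$ and has inner product above $1$ with $x$. A returned point $v$ lies in $\mathcal K$. It is a maximizer over $\mathcal K$ because, for $g\ne0$, the vector $g/\langle g,v\rangle$ is a generic element of $Y_i$.

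The true oracles use the smallest safe level, and give any correct answer if no level is safe. They are fixed maps determined by the frame.

**The losses.** For the play at step $i$, the loss vector is $-(\bar a_i+\sqrt k\,b_i)$. It is determined by $\mathcal F_i$ and has norm at most $\sqrt3$.

**Coupling.** Fix the learner's seed. Consider an ideal run in which the call at step $i$ is answered at the smallest level $i'\le i$ that passes all the safety tests involving $\Sigma_1,\dots,\Sigma_i$. If there is no such level, use level $i$. In this run, the query or play at step $i$ is determined by $\mathcal F_{i-1}$, and the answer by $\mathcal F_i$.

Let $\mathcal G$ be the event that, at every step $i$ of the ideal run, the query or play is $i$-generic and the returned vector is $(i+1)$-generic.

Given $\mathcal F_i$, each later frame vector is uniform on the unit sphere of a space of dimension at least $d/2$. By concentration on the sphere, a vector determined by $\mathcal F_i$ lies outside a given $\Sigma_j$, $j>i$, with probability at most $6e^{-d\gamma^2/12}$. Since $\gamma^{-2}=O(J^3)$, a union bound gives $\Pr(\mathcal G^c)\le\delta/100$ when $C$ is large enough.

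On $\mathcal G$, level $i$ passes the tests at step $i$. The chosen level $i'$ also passes all later tests, and every smaller level has failed a test. So $i'$ is the smallest safe level, and the ideal and true runs coincide.

**Regret.** On $\mathcal G$, the play $w\in\mathcal K$ at step $i$ lies in $\Sigma_i$ and satisfies $\langle a_i,w\rangle\le1$. Therefore

$$\langle\bar a_i+\sqrt k\,b_i,\,w\rangle\le1+i\beta+2\sqrt k\,\gamma\le1+\frac\delta4,\qquad\langle\bar a_i+\sqrt k\,b_i,\,v_{J+1}\rangle=\frac{1+\delta}{1+\delta/8}\ge1+\frac{3\delta}4.$$

The regret is thus at least $\delta T/2$ on $\mathcal G$, and at least $-4\sqrt3\,T$ otherwise. Its expectation is at least $0.4\,\delta T$. Finally, $\delta=\Omega(\min\{J^{-1/4},\kappa J^{-1/2}\})$. Fixing a suitable frame and rescaling proves the theorem. ∎

## E Analysis of the Algorithm

### E.1 Regret Bound (Proof of Theorem 5.1)

Let $\Psi_t=\int\psi_t$. Each $\psi_t$ is $e^{-\Lambda\|u\|^2}$ times a log-concave function, and so is each of its exponential tilts. Under any such density, $\langle g,u\rangle$ has variance at most $\|g\|^2/(2\Lambda)$ (Brascamp and Lieb, 1976). Integrating the second derivative of the log moment generating function gives, in a round where $\mu_t$ is feasible,

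$$\log(\Psi_{t+1}/\Psi_t)\le\eta^2/(4\Lambda).$$

Every halfspace containing the centroid of a log-concave density has mass at least $1/e$ (Lovász and Vempala, 2007). So in each of the other rounds, $\log(\Psi_{t+1}/\Psi_t)\le\log(1-1/e)\le-\frac13$. Let $F$ be the number of these rounds.

Fix $w\in\mathcal K$. Let $S$ be the sum of $\langle g_t,\mu_t-w\rangle$ over the rounds where $\mu_t$ is feasible. The ball $(1-1/T)w+\mathbb B(1/(\kappa T))$ lies in $\mathcal K$, so no cut removes any of it. Its points are within $2/T$ of $w$, so $\psi_{T+1}\ge e^{-\Lambda+\eta(S-2)}$ on it. Its volume is at least $e^{-\Lambda}\operatorname{vol}\mathbb B(1)\ge e^{-\Lambda}\Psi_1$. Therefore

$$-2\Lambda+\eta(S-2)\le\frac{\eta^2T}{4\Lambda}-\frac F3.$$

By the choice of $\eta$,

$$S\le2+\tfrac94\sqrt T+6\rho(\Lambda)-F\rho(\Lambda)/\Lambda.$$

The rounds handled by $\mathcal B$ contribute linearized regret at most $\rho(F)\le\rho(\Lambda)(1+F/\Lambda)$. Adding the two bounds and using convexity proves the theorem. ∎

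### E.2 Comparison of the Oracles (Proof of Corollary 5.2)

The three upper bounds come from Online Frank–Wolfe, from Theorem 5.1 with $\rho(t)=t$, and from Theorem 5.1 with $\rho(t)=O(t^{3/4})$. The lower bound with both oracles is the classical $\Omega(\sqrt T)$.

**Linear optimization alone.** Aggarwal (2026, Section 4.2) proves the following for a total budget $Q$ with $2\le Q<T^2$. There is a set of dimension $O(\sqrt Q\log Q)$ and asphericity $O(\sqrt Q)$ on which every learner using only linear optimization has expected regret $\Omega(GRT/Q^{1/4})$ for some oblivious losses.

For $Q=qT$ and large $T$, both the dimension and the asphericity are $o(T^{2/3})$. Padding the dimension as in Appendix C.4 gives regret $\widetilde\Omega(T^{3/4})$.

**Separation alone.** We use the classical counting argument (see Nemirovski and Yudin, 1983). For uniform $\zeta\in\{\pm1\}^{d-1}$, let

$$\mathcal K_\zeta=\big\{(h,b)\in[-1,1]\times\mathbb R^{d-1}:\ \|\sqrt d\,b-h\zeta\|_\infty\le1-h\big\}.$$

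This set lies between $\mathbb B(1/(3\sqrt d))$ and $\mathbb B(4)$, so its asphericity is at most $12\sqrt d\le\kappa$ for large $T$. Use the loss $1-h$ in every round, and let the oracle return the first violated defining inequality. Over all $\zeta$, there are at most $4d$ possible answers.

A feasible play with $h\ge\frac34$ has $\operatorname{sign}(b)=\zeta$. For a fixed seed, the play in round $t$ takes at most $(4d)^{qt}$ values. So it has $h\ge\frac34$ with probability at most $(4d)^{qt}2^{1-d}$. This is at most $\frac12$ while $qt\log_2(4d)\le d-2$.

Each such round has expected loss at least $\frac18$. All losses are nonnegative on $\mathcal K_\zeta$, and the point $(1,\zeta/\sqrt d)$ has loss zero. The regret is therefore $\widetilde\Omega(d)=\widetilde\Omega(T^{2/3})$. ∎
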